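\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\PP}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Fully Reduced Equational Projection\\ in the Presence of Curtains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davenport, England and McCallum validated two consecutive steps of Collins' fully reduced equational projection for cylindrical algebraic decomposition (CAD), under conditions which include that neither constraint is nullified. We extend their theorem to any number of steps, and allow constraints and other projection factors to be nullified at the quantified levels. We assume that trailing coefficients are projected, and that the solutions lie on a complete intersection, with one equation per reduced step, on which the chosen constraints vanish without any of them being nullified on a whole component. The truth of an existential formula, and the dimension and number of its solutions, are then constant on every regular parameter cell. So are the compactly supported mod~2 Betti numbers of each sign condition on the complete intersection. Regular cells include the open cells; if the chosen constraints all involve bound variables, every cell is regular after a linear change of the parameters. Examples show that the trailing coefficients, the condition on components and regularity cannot be dropped.
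\end{abstract}

\section{Introduction}

When a formula implies an equation $f=0$, its other polynomials matter only on the zero set of $f$. Collins \cite{Collins} therefore proposed to omit their coefficients, discriminants and mutual resultants from the CAD projection, at every level where such an equational constraint (EC) is available. The constraint chosen at a level is called its \emph{pivot}. Davenport, England and McCallum \cite[Theorem 5]{DEM} justified this \emph{fully reduced} projection for the first two steps, over cells of codimension at most one and under non-singularity and coprimality conditions. They also require that neither pivot be nullified.

The last requirement looks unavoidable. If a pivot is nullified on a cell, its zero set contains the whole cylinder over that cell, called a \emph{curtain}. The equation gives no information there, and the omitted polynomials are the ones normally used to decompose the cylinder. The existing remedy is to project a second time without the reduction \cite{DNSU}.

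We show that, under geometric conditions, the reduced projection already carries the information needed for existential quantifier elimination (QE). Suppose that $t$ pivots are used and that trailing coefficients are projected, as in Lazard's method. Suppose also that the solutions lie on a complex variety $X$, defined by $t$ equations, on which the pivots vanish, and that no pivot is nullified on a whole irreducible component of $X$. For a single primitive constraint these conditions on $X$ always hold. Theorem~\ref{main} and Corollary~\ref{qe} then show that the existence, dimension and number of real solutions are constant over each \emph{regular} cell of parameter space. Roughly, regularity forbids nullification at the levels of the parameters. There is no well-orientedness condition at the quantified levels, and curtains may lie over other curtains.

Corollary~\ref{lift} is the corresponding lifting theorem. For connected semi-algebraic cells it contains \cite[Theorem 5]{DEM}, without the non-singularity and coprimality conditions, and it also supplies a sign-invariant stack on a curtain.

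\subsection{Notation}

The variables are $x_1\prec\dots\prec x_n$, and $x_1,\dots,x_s$ are the parameters, with $1\le s<n$. The input is
\[
\phi^*\equiv(\exists x_{s+1})\cdots(\exists x_n)\,\phi ,
\]
where $\phi$ is quantifier-free. We write $A\subset\Z[x_1,\dots,x_n]$ for a finite set of non-zero polynomials containing those of $\phi$.

The \emph{level} of a polynomial is the index of its highest variable. We put $\partial_j=\partial/\partial x_j$, and write $a_{<j}$ and $a_{\le j}$ for initial segments of a tuple $a$. A polynomial $f$ of level $j$ is \emph{nullified} at a real or complex point $a$ if $f(a_{<j},x_j)$ is the zero polynomial. Order-invariance and analytic delineability are as in \cite{McC98}; the latter includes constancy of the multiplicity of each section. Cohomology has coefficients in $\F=\Z/2\Z$, and $H_c^*$ denotes compact supports.

\subsection{An example}

\begin{example}\label{ex1}
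Take $w\prec x\prec y\prec z$ and
\[
\phi\equiv[\,x-yz=0\ \wedge\ z-w>0\ \wedge\ z+w-2<0\,].
\]
The pivot $x-yz$ is nullified on the line $x=y=0$. On its curtain the sections $z=w$ and $z=2-w$ cross at $w=1$. The reduced projection does not form the resultant of $z-w$ and $z+w-2$. It produces only
\[
x,\qquad y,\qquad x-wy,\qquad x+(w-2)y .
\]
However, the resultant of the last two polynomials with respect to $y$ is $\pm2x(w-1)$. The crossing is thus detected one step later.
\end{example}

In this example the curtain lies in the closure of the rest of the real hypersurface. In general that is true only over $\C$. Our proof therefore works on the complex variety first and passes to real points at the end.

\subsection{Outline of the paper}

Section 2 reviews earlier work and lists the topological results that we use. Section 3 defines projection systems, regular cells and the condition on $X$. Section 4 proves the main theorem and its corollaries. Section 5 gives examples concerning the hypotheses, and Section 6 concludes.

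\section{Background material}

\subsection{Reduced projection and nullification}

McCallum validated the fully reduced operator for the first step \cite{McC99}, and a larger, semi-reduced operator for later steps \cite{McC01}; see also \cite{EBD}. The theorem of \cite{DEM} treats pivots $f$ and $e$ of levels $n$ and $n-1$. Suppose that the twice reduced projection is order-invariant in a submanifold of $\R^{n-2}$ of codimension at most one, on which $e$ is nowhere nullified. Let $\sigma$ be a section of $e$ containing no singular point of $e=0$ and no point where $f$ is nullified. Subject to coprimality conditions, the theorem states that $f$ is analytic delineable on $\sigma$ and that the other polynomials are sign-invariant in its sections.

Its proof uses the order of a function restricted to a smooth hypersurface. Michel, Brown and Mathonet \cite{MBM} have developed restricted order in arbitrary codimension, with delineability criteria that accommodate some nullified projection factors.

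Lazard's unreduced method is insensitive to nullification \cite{MPP}. Nair \cite{Nair} and Davenport, Nair, Sankaran and Uncu \cite{DNSU} combine it with ECs. When the pivot has a curtain over a cell of positive dimension, they project the other polynomials afresh and refine the decomposition \cite[Section 4.3]{DNSU}. We know of no earlier general result which shows the reduced projection itself to be sufficient on such curtains.

We use the following form of McCallum's theorem \cite[Theorem 2]{McC98}, combined with \cite[Theorem 3.1]{Brown}. Let $f$ be nowhere nullified on a connected submanifold in which its leading coefficient and its non-zero discriminant are order-invariant. Then $f$ is analytic delineable there and is order-invariant in each section. Also, a product is order-invariant in a connected set exactly when all its factors are \cite[Lemma A.3]{McC88}.

\subsection{Results from topology}

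Let $M$ be a complex manifold. For a locally closed constructible subset $Y$, let $\F_Y$ be the constant sheaf on $Y$, extended by zero. Let $\Phi_\tau$ be the vanishing cycle functor of a holomorphic function $\tau$. The following facts about bounded constructible complexes can be found in \cite[Sections 2, 3.5, 4.1, 4.2]{MS} and \cite[Chapters 4, 5]{Dimca}.

\begin{description}
\item[(T1)] $\Phi_\tau$ preserves distinguished triangles. It commutes with proper direct images and, up to shift, with Verdier duality. At a zero $p$ of $\tau$, the stalk of $\Phi_\tau\mathcal F$ is a shift of that of $R\Gamma_{\{\operatorname{Re}\tau\ge0\}}\mathcal F$.
\item[(T2)] $\Phi_\tau[-1]$ is exact for the perverse t-structure. In particular it commutes with the perverse cohomology functor ${}^pH^0$ and preserves surjections of perverse sheaves.
\item[(T3)] Let $\iota$ be the inclusion of the complement of a hypersurface in $M$. If $\mathcal F$ is constructible on $M$ and $\iota^*\mathcal F$ is perverse, then $\iota_!\iota^*\mathcal F$ is perverse.
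\item[(T4)] (L\^e.) If $Y\subset M$ is the zero set of $t$ holomorphic functions and has pure dimension $d=\dim M-t$, then $\F_Y[d]$ is perverse.
\end{description}

We also need two facts about semi-algebraic sets.

\begin{description}
\item[(T5)] (Smith.) Let a locally compact semi-algebraic set $Y$ carry a continuous semi-algebraic involution with fixed set $Y'$. If $H_c^*(Y)=0$, then $H_c^*(Y')=0$. This is Smith's theorem \cite[Chapter III]{Bredon} for the one-point compactification.
\item[(T6)] If $Y$ is a non-empty open semi-algebraic subset of a real algebraic set, then $\dim Y$ is the largest $i$ with $H_c^i(Y)\ne0$. Indeed, $Y$ is open in its Zariski closure, which has the same dimension. The mod~2 fundamental class of that closure \cite[Chapter 11]{BCR} restricts to a non-zero Borel--Moore class on $Y$.
\end{description}

\section{Framework for reduced projection with curtains}

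Fix an integer $m$ with $0\le m\le s$, the level at which projection stops. Fix a set $K\subseteq\{m+1,\dots,n\}$ of pivot levels, and put $t=|K|$. The pivot levels need not be consecutive.

\begin{definition}
A \emph{projection system} for $A$ consists of a finite set $B$ of pairwise non-associate, non-constant irreducible polynomials in $\Z[x_1,\dots,x_n]$, called \emph{factors}, and subsets $E_j\subseteq B_j$ for $j>m$. Here $B_j$ is the set of factors of level $j$. We require $E_j=B_j$ for $j\notin K$ and $E_j\neq\emptyset$ for $j\in K$. We also require each element of $A$, and each non-zero element of
\begin{align*}
P_j={}&\{\mathrm{ldcf}_{x_j}(f),\ \mathrm{discr}_{x_j}(f),\ f|_{x_j=0}\ :\ f\in E_j\}\\
&\cup\{\mathrm{res}_{x_j}(f,g)\ :\ f\in E_j,\ g\in B_j\setminus\{f\}\}\qquad(j>m),
\end{align*}
to be a constant times a product of factors. We put $e_j=\prod_{f\in E_j}f$. The \emph{pivots} are the $e_j$ with $j\in K$.
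\end{definition}

For $j\notin K$, the set $P_j$ is Lazard's projection. For $j\in K$, it is the fully reduced projection of \cite{DEM} together with the trailing coefficients $f|_{x_j=0}$ of the factors of the pivot. It is contained in the fully reduced projection of \cite{McC99,EBD}, which includes all their coefficients.

\begin{definition}
A set $S\subseteq\R^s$, with projections $S_j\subseteq\R^j$, is a \emph{regular cell} if the following hold.
\begin{description}
\item[(R1)] $S_m$ is a connected semi-algebraic analytic submanifold of $\R^m$, of codimension at most one, in which each factor of level at most $m$ is order-invariant.
\item[(R2)] For $m<j\le s$, the polynomial $e_j$ is nowhere nullified and is analytic delineable on $S_{j-1}$. The set $S_j$ is one of its sections or, if $j\notin K$, one of its sections or sectors.
\end{description}
\end{definition}

With $m=s$, every connected open semi-algebraic set avoiding the zeros of the factors of level at most $s$ is regular. With $m=0$, condition (R1) is vacuous. If moreover all pivots have level greater than $s$, then a cell of Lazard's CAD of $\R^s$, of any dimension, is regular provided that no factor of level at most $s$ is nullified on it \cite[Theorem 5.1]{MPP}.

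\begin{remark}\label{tc}
Given $S$, the trailing coefficients may be left out of $P_j$ whenever $j\le s+1$ and $e_j$ is nowhere nullified on $S_{j-1}$. All our proofs allow this omission. Brown and McCallum \cite{BM} make a similar saving in Lazard's method.
\end{remark}

For $j\ge m$, let $T_j\subseteq\C^j$ be the common zero set of the pivots of level at most $j$. Let $T_j^\circ$ be its subset on which none of them is nullified. We abbreviate $T_n$ and $T_n^\circ$ to $T$ and $T^\circ$.

\begin{definition}
A \emph{constraint variety} is a subset $X\subseteq T$ which is the zero set in $\C^n$ of $t$ integral polynomials. An irreducible component of $X$ is \emph{vertical} if some pivot is nullified at all of its points. Our hypothesis on $X$ and $S$ is:
\begin{description}
\item[(H)] For each vertical component of $X$, the closure of its projection to $\C^s$ is disjoint from $S$.
\end{description}
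\end{definition}

One may take $X=T$. When the pivots are obtained by propagation from $t$ input equations, the zero set of those equations may be a better choice, since it omits extraneous components of $T$. For $t=1$ and $X=T$ there is no vertical component: the pivot is primitive, so it is nullified only in codimension at least two.

\begin{definition}
Assign a sign in $\{-,0,+\}$ to each element of $A$, and consider the points of $X\cap(S\times\R^{n-s})$ at which these signs are taken. A connected component $\Sigma$ of this set is a \emph{sign component} over $S$. Its fibre over $\alpha\in S$ is written $\Sigma_\alpha\subseteq\R^{n-s}$.
\end{definition}

\section{Validating the fully reduced projection}

In Sections 4.1 and 4.2 we fix a projection system, a regular cell $S$ and a constraint variety $X$ satisfying (H). We also fix a \emph{Nash arc} in $S$, that is, an analytic semi-algebraic map $\beta$ from a neighbourhood of $0\in\R$ to $S$. Put $\alpha=\beta(0)$. For small $r$, the arc extends holomorphically to $D_r=\{\lambda\in\C:|\lambda|<r\}$, and $\beta((-r,r))\subseteq S$.

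\subsection{Holomorphic curves controlled by the projection}

We first construct complex curves along which no factor can approach zero quickly. Building such curves one variable at a time from root functions is familiar from Zariski equisingularity \cite{PP}, and test curves were used for CAD in \cite{MPP}. What we need in addition is that the bounds remain uniform near curtains and near infinity.

A holomorphic function $u$ on $D_r$ is \emph{$C$-tame} if $|u'|\le C|u|$. Such a function is either identically zero or nowhere zero, and in the second case
\begin{equation}\label{harnack}
\bigl|\log\bigl(u(\lambda)/u(\lambda_1)\bigr)\bigr|\le C|\lambda-\lambda_1| .
\end{equation}
Tameness passes to locally uniform limits, and to products if the constants are added.

A family of holomorphic functions has \emph{bounded degree} if, for some $N$, each member $u$ satisfies $P(\lambda,u(\lambda))=0$ for a non-zero complex polynomial $P$ of total degree at most $N$. Sums and products of a bounded number of members again form such a family. So do the holomorphic roots of non-zero polynomials of bounded degree whose coefficients are members. Both statements follow by taking products over algebraic conjugates.

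The next lemma is a weak form of a classical estimate for multivalent functions without zeros \cite{Hayman}.

\begin{lemma}\label{tame}
For a family of nowhere zero holomorphic functions on $D_r$ of bounded degree, there is a $C$ such that every member is $C$-tame on $D_{r/2}$.
\end{lemma}

\begin{proof}
After rescaling, it suffices to bound $|u'(0)|$ for non-constant $u$ on the unit disc with $u(0)=1$. We may take $P$ irreducible. Then $P(\lambda,-1)\not\equiv0$, so $u$ takes the value $-1$ at most $N$ times. The branch of $u^{1/(N+1)}$ with value $1$ at $0$ therefore omits $0$ and one of the $N+1$ solutions of $\zeta^{N+1}=-1$. By Montel's theorem these branches form a normal family, so their derivatives at $0$ are bounded.
\end{proof}

We next choose equations $h_1,\dots,h_s$ for the graph of $\beta$. Suppose that a factor $q$ of level at most $m$ vanishes at $\alpha$. By (R1) it vanishes throughout $S_m$, which must have codimension one. The common zeros of two factors, and the singular zeros of one factor, have codimension at least two. Hence $q$ is the only such factor, and it has order one throughout $S_m$. In this case choose $i_0\le m$ with $\partial_{i_0}q(\alpha)\ne0$, and put $h_{i_0}=q$. For each $j$ with $m<j\le s$ such that $S_j$ is a section, put $h_j=e_j$. For all remaining $j\le s$, put $h_j=x_j-\beta_j(\lambda)$.

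\begin{lemma}\label{graph}
Near $(0,\alpha)$ in $\C\times\C^s$, the equations $h_1=\dots=h_s=0$ define the graph of $\beta$.
\end{lemma}

\begin{proof}
The functions $\lambda,h_1,\dots,h_m$ are local coordinates on $\C\times\C^m$, and each $h_i$ vanishes on the graph. This settles the first $m$ variables. We continue by induction on $j$; the sector case is immediate. If $S_j$ is a section of multiplicity $\mu$, then $\partial_j^ie_j(\beta(\lambda))=0$ for $i<\mu$ and real $\lambda$, hence also for complex $\lambda$. By Rouch\'e's theorem $e_j(\beta_{<j}(\lambda),x_j)$ has just $\mu$ roots near $\alpha_j$, counted with multiplicity. So $\beta_j(\lambda)$ is the only one.
\end{proof}

Put $\bar\jmath=\min(j,s)$. Let $G_j$ consist of $h_1,\dots,h_{\bar\jmath}$ and the factors of level at most $j$, and put $G=G_n$. For a function $g(\lambda,x)$ and a curve $\gamma$, write $g[\gamma]$ for the function $\lambda\mapsto g(\lambda,\gamma(\lambda))$.

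\begin{proposition}\label{curves}
For $m\le j\le n$ there are $r,C>0$, an open neighbourhood $\Omega$ of $\alpha_{\le\bar\jmath}$ in $\C^{\bar\jmath}$, and a family $\Gamma_j$ of holomorphic maps $D_r\to\C^j$ such that:
\begin{itemize}
\item[(a)] the components $\gamma_i$ of the members have bounded degree, and $|\gamma_i'|\le C(1+|\gamma_i|)$;
\item[(b)] $g[\gamma]$ is nowhere zero, for all $g\in G_j$ and $\gamma\in\Gamma_j$;
\item[(c)] for every $\lambda_1\in D_r$, the closure of $\{\gamma(\lambda_1):\gamma\in\Gamma_j\}$ contains $T_j^\circ\cap(\Omega\times\C^{j-\bar\jmath})$.
\end{itemize}
\end{proposition}

\begin{proof}
These properties survive a decrease of $r$ or $\Omega$. We may also \emph{localize} the family, that is, arrange that every $\gamma_{\le\bar\jmath}$ stays in a prescribed neighbourhood of $\alpha_{\le\bar\jmath}$. Indeed, for small $r$ and $\Omega$, property (a) ensures this whenever $\gamma_{\le\bar\jmath}$ meets $\Omega$, and the other members can be discarded.

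For $j=m$, use the local coordinates $\lambda,h_1,\dots,h_m$ and take the curves $h_i=\delta_i$, where the $\delta_i$ are small non-zero constants. Their components are $\beta_i+\delta_i$, except that component $i_0$, if defined, is a simple root of $q$. Their derivatives are uniformly bounded. No factor of level at most $m$ other than $q$ vanishes near $\alpha$. So (a)--(c) hold.

Now let $j>m$, and suppose that $\Gamma_{j-1}$ has been constructed.

\smallskip\noindent\emph{Sector levels.}
Suppose $j\le s$ and $S_j$ is a sector. No factor of level $j$ vanishes near $\alpha_{\le j}$. Localize $\Gamma_{j-1}$, and extend each member by $\gamma_j=\beta_j+\delta$ for all $\delta$ in a small punctured disc. After decreasing $r$ and $\Omega$ we obtain (a)--(c).

\smallskip\noindent\emph{Root functions at the other levels.}
If $j\le s+1$ and $e_j$ is not nullified at $\alpha$, choose $c$ with $e_j(\alpha_{<j},c)\ne0$, and localize so that $e_j(\gamma(\lambda),c)$ is nowhere zero for all $\gamma\in\Gamma_{j-1}$. Otherwise $P_j$ contains the trailing coefficients, and we put $c=0$. Let $Q$ be the least common multiple of $e_j$ and $x_j-c$.

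By (b), no non-zero element of $P_j$ vanishes anywhere along $\gamma\in\Gamma_{j-1}$. Hence $Q(\gamma(\lambda),x_j)$ has constant degree and simple roots. These roots are holomorphic functions $\xi_0\equiv c,\xi_1,\xi_2,\dots$ on $D_r$, of bounded degree as $\gamma$ varies. By Lemma~\ref{tame}, after halving $r$, all differences $\xi_k-\xi_l$ are $C_1$-tame, with $C_1$ independent of $\gamma$.

\smallskip\noindent\emph{The case $j\notin K$.}
By (\ref{harnack}) we may decrease $r$ so that every difference $u=\xi_k-\xi_l$ satisfies $|u(\lambda)-u(\lambda_1)|\le|u(\lambda_1)|/4$ for $\lambda,\lambda_1\in D_r$. Take $\gamma\in\Gamma_{j-1}$, $\lambda_1\in D_r$ and $z\in\C$ different from all $\xi_l(\lambda_1)$. Choose $k$ with $\xi_k(\lambda_1)$ nearest to $z$, and put
\[
\gamma_j(\lambda)=\xi_k(\lambda)+z-\xi_k(\lambda_1).
\]
For any $l$, put $\omega=z-\xi_l(\lambda_1)\ne0$ and $u=\xi_k-\xi_l$. The choice of $k$ gives $|u(\lambda_1)|\le2|\omega|$. Therefore
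\[
|\gamma_j(\lambda)-\xi_l(\lambda)-\omega|=|u(\lambda)-u(\lambda_1)|\le|\omega|/2 .
\]
So $\gamma_j$ avoids all roots of $Q$. Let $\Gamma_j$ consist of all these extensions. Since $E_j=B_j$, property (b) holds. Since $\gamma_j(\lambda_1)=z$, property (c) holds. Lemma~\ref{tame}, applied to $\gamma_j-c$, gives (a) after a further halving of $r$.

\smallskip\noindent\emph{The case $j\in K$.}
Let $\xi$ be a root function of some $f\in E_j$ along $\gamma$. For $g\in B_j\setminus E_j$, the function $g(\gamma,\xi)$ is nowhere zero, because $\mathrm{res}_{x_j}(f,g)[\gamma]$ is nowhere zero. Also $\xi$ meets no other root function. By compactness, for all sufficiently small $\delta$ with $0<|\delta|\le1$, no element of $B_j$ vanishes along $(\gamma,\xi+\delta)$ on the closure of $D_{r/2}$. How small $\delta$ must be may depend on $\gamma$.

Let $\Gamma_j$ consist of all these extensions, restricted to $D_{r/2}$. Then (b) holds, and (a) follows from $|\xi'|\le C_1|\xi-c|$. For (c), let $a\in T_j^\circ$ lie over $\Omega$, and choose $\gamma^\nu\in\Gamma_{j-1}$ with $\gamma^\nu(\lambda_1)\to a_{<j}$. The polynomials $e_j(\gamma^\nu(\lambda_1),x_j)$ converge to a non-zero polynomial vanishing at $a_j$, so they have roots converging to $a_j$. Take the corresponding root functions and let $\delta\to0$.
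\end{proof}

These curves lie close to $T$. Taking limits gives curves inside $T$.

\begin{proposition}\label{limits}
There are $r,C>0$ and an open neighbourhood $\Omega$ of $\alpha$ in $\C^s$ with the following property. Let $\lambda_1\in D_r$, and let $a\in T^\circ$ with $a_{\le s}\in\Omega$. For $j\in K$, let $\mu_j$ be the multiplicity of $a_j$ as a root of $e_j(a_{<j},x_j)$. Then there is a holomorphic map $\gamma:D_r\to T$ with $\gamma(\lambda_1)=a$ such that:
\begin{itemize}
\item[(a)] $|\gamma_i'|\le C(1+|\gamma_i|)$ for all $i$, and $g[\gamma]$ is $C$-tame for all $g\in G$;
\item[(b)] for $j\in K$, the function $(\partial_j^ie_j)[\gamma]$ is zero if $i<\mu_j$ and is $C$-tame if $i=\mu_j$.
\end{itemize}
\end{proposition}

\begin{proof}
For $\gamma\in\Gamma_n$, consider the functions $g[\gamma]$ with $g\in G$, and the differences between $\gamma_j$ and the root functions of $e_j$ along $\gamma_{<j}$, with $j\in K$. They are nowhere zero and of bounded degree. After halving $r$ they are tame with a common constant.

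Choose $\gamma^\nu\in\Gamma_n$ with $\gamma^\nu(\lambda_1)\to a$. By Proposition~\ref{curves}(a) and Gronwall's inequality these maps are uniformly bounded. So a subsequence converges locally uniformly to a map $\gamma$ satisfying (a).

Fix $j\in K$, put $\mu=\mu_j$, and write
\[
e_j(\gamma^\nu_{<j},\gamma^\nu_j+y)=\ell_\nu\prod_l(y+\omega_{\nu l}).
\]
The functions $\ell_\nu$ and $\omega_{\nu l}$ are nowhere zero and uniformly tame. At $\lambda_1$ these polynomials in $y$ converge to a non-zero polynomial with a root of multiplicity $\mu$ at $0$. After renumbering, $\omega_{\nu l}(\lambda_1)$ therefore tends to $0$ for $l\le\mu$ and stays away from $0$ for $l>\mu$. By (\ref{harnack}) both statements hold uniformly on $D_r$. With $u_\nu=\ell_\nu\prod_{l>\mu}\omega_{\nu l}$, the polynomial equals
\[
u_\nu\prod_{l\le\mu}(y+\omega_{\nu l})\prod_{l>\mu}(1+y/\omega_{\nu l}).
\]
Its coefficient of $y^i$ is $u_\nu\cdot o(1)$ for $i<\mu$, and $u_\nu(1+o(1))$ for $i=\mu$. So the uniformly tame functions $u_\nu$ converge to $(\partial_j^\mu e_j)[\gamma]/\mu!$, and the lower coefficients converge to $0$. This proves (b), with a constant independent of $a$ and $\lambda_1$. Since every $\mu_j\ge1$, the curve lies in $T$.
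\end{proof}

\subsection{From generic complex points to all real points}

Shrink $\Omega$ so that, by (H), no vertical component of $X$ meets $\Omega\times\C^{n-s}$. Shrinking $\Omega$ further and then $r$, we may assume that $\beta(D_r)\subseteq\Omega$ and that the conclusion of Lemma~\ref{graph} holds in $D_r\times\Omega$. Put
\[
M_0=D_r\times\Omega\times\C^{n-s},\qquad M=D_r\times\Omega\times\PP^1(\C)^{n-s},
\]
and put $\mathcal X=(D_r\times X)\cap M_0$ and $d=n-t+1$.

Let $Z$ be a non-vertical component of $X$. For $j\in K$, let $\mu_j\ge1$ be least such that $\partial_j^{\mu_j}e_j$ does not vanish identically on $Z$. Let $p_Z$ be the product of these $t$ derivatives and of all $g\in G$ which do not vanish identically on $D_r\times Z$. The set
\[
U_Z=\{(\lambda,a)\in(D_r\times Z)\cap M_0\ :\ p_Z(\lambda,a)\ne0\}
\]
is dense in $(D_r\times Z)\cap M_0$, because $D_r\times Z$ is irreducible.

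\begin{lemma}\label{field}
The sets $U_Z$ are pairwise disjoint complex manifolds of dimension $d$, open in $\mathcal X$. Each carries a $C^\infty$ vector field $v$ such that, for some constant $C'$,
\begin{equation}\label{bounds}
d\lambda(v)=1,\qquad|dx_i(v)|<C'(1+|x_i|),\qquad|dp_Z(v)|<C'|p_Z| .
\end{equation}
\end{lemma}

\begin{proof}
Let $(\lambda_1,a)\in U_Z$. The $t$ polynomials $\partial_j^{\mu_j-1}e_j$ vanish on $Z$. Their Jacobian matrix with respect to $(x_j)_{j\in K}$ is triangular and invertible at $a$. Near $a$ their zero set is thus a graph over the other $n-t$ coordinates. It contains $Z$, and $\dim Z\ge n-t$ because $X$ is defined by $t$ equations. So $Z$ coincides with this graph near $a$.

We claim that $T=Z$ near $a$. Let $b\in T$ be close to $a$, and let $b^*$ be the point of the graph with the same coordinates outside $K$. Suppose that $j\in K$ and $b_{<j}=b^*_{<j}$. The polynomial $e_j(b_{<j},x_j)$ has just $\mu_j$ roots near $a_j$, and $b_j^*$ is a root of multiplicity $\mu_j$. Hence $b_j=b_j^*$. By induction $b=b^*$, which proves the claim and the first assertion.

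Since $a\in T^\circ$, Proposition~\ref{limits} gives a curve $\gamma$ through $a$. It lies in $Z$ near $\lambda_1$, and $p_Z[\gamma]$ is tame with a uniform constant. So the tangent vector $(1,\gamma'(\lambda_1))$ satisfies (\ref{bounds}), with $C'$ independent of the point. Extend it to a local vector field with $d\lambda(v)=1$; the strict inequalities persist nearby. The conditions (\ref{bounds}) are convex in $v$, so a partition of unity gives a global field.
\end{proof}

Call a locally closed constructible set $Y\subseteq M$ \emph{steady} if $\Phi_{\lambda-c}\F_Y=0$ for every $c\in D_r$.

\begin{lemma}\label{generic}
Each $U_Z$ is steady.
\end{lemma}

\begin{proof}
Along an integral curve of $v$, over a bounded time interval, (\ref{bounds}) keeps the $x_i$ bounded and $p_Z$ away from zero. The curve can therefore be continued within $U_Z$ as long as $(\lambda,x_{\le s})$ stays in a compact subset of $D_r\times\Omega$.

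Fix $p\in M$, and put $c=\lambda(p)$ and $\rho=\operatorname{Re}(\lambda-c)$. Take coordinates $y$ centred at $p$, using $1/x_i$ wherever $x_i(p)=\infty$. By (\ref{bounds}), $\|dy(v)\|\le L$ near $p$ for some $L$, and $d\rho(v)=1$. The sets
\[
W_\epsilon=\{\|y\|+L\rho<\epsilon,\ \rho>-\epsilon\}
\]
form a basis of neighbourhoods of $p$. The function $\|y\|+L\rho$ does not increase along the flow of $-v$. Following this flow until $\rho\le-\epsilon/2$ gives a deformation retraction of both $W_\epsilon\cap U_Z$ and $W_\epsilon\cap U_Z\cap\{\rho<0\}$ onto $W_\epsilon\cap U_Z\cap\{\rho\le-\epsilon/2\}$. So the inclusion of the second set in the first induces an isomorphism on cohomology.

With $\iota:U_Z\to M$ the inclusion, this says that $R\Gamma_{\{\rho\ge0\}}R\iota_*\F$ has zero stalk at $p$. By (T1), $\Phi_{\lambda-c}R\iota_*\F=0$ for all $c$. Since $U_Z$ is a manifold, the Verdier dual of $R\iota_*\F$ is $\F_{U_Z}[2d]$. Another application of (T1) completes the proof.
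\end{proof}

The sets $U_Z$ avoid all curtains of the pivots. The next proposition recovers the missing points, using the fact that $X$ is a complete intersection over $\Omega$. For related uses of perverse cohomology with vanishing cycles, see \cite{Massey}.

\begin{proposition}\label{patterns}
Let $g,g_1,\dots,g_k$ be products of elements of $G$, where $k\ge0$. Then $\mathcal X\cap\{g\ne0,\ g_1=\dots=g_k=0\}$ is steady.
\end{proposition}

\begin{proof}
First let $k=0$ and $Y=\mathcal X\cap\{g\ne0\}$. By Lemma~\ref{field}, $\mathcal X$ has pure dimension $d$, and it is defined in $M_0$ by $t$ equations. The set $M_0\cap\{g\ne0\}$ is the complement of a hypersurface in $M$. By (T4) and (T3), $\F_Y[d]$ is perverse on $M$.

Let $U$ be the union of those $U_Z$ for which $g$ does not vanish identically on $D_r\times Z$. It is open and dense in $Y$. It is steady, by Lemma~\ref{generic} and the disjointness of the $U_Z$. Since $\dim(Y\setminus U)\le d-1$, the complex $\F_{Y\setminus U}[d]$ lies in perverse degrees at most $-1$. Hence the sequence $0\to\F_U\to\F_Y\to\F_{Y\setminus U}\to0$ yields a surjection of perverse sheaves
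\[
{}^pH^0(\F_U[d])\longrightarrow\F_Y[d].
\]
By (T2), $\Phi_{\lambda-c}$ annihilates the left side, and therefore the right side. So $Y$ is steady.

For $k>0$, put $Y=\mathcal X\cap\{g\ne0,\ g_1=\dots=g_{k-1}=0\}$. By induction on $k$, applied to $g$ and to $gg_k$, both $Y$ and $Y\cap\{g_k\ne0\}$ are steady. The exact sequence
\[
0\to\F_{Y\cap\{g_k\ne0\}}\to\F_Y\to\F_{Y\cap\{g_k=0\}}\to0
\]
gives the result.
\end{proof}

We now pass to real points by means of complex conjugation. Comparisons of this kind between real and complex fibres go back to Sullivan; see \cite{MP}.

\begin{proposition}\label{real}
Let $\Sigma$ be a sign component over $S$, let $0<\epsilon<r$, and let $\Sigma'$ be a connected component of
\[
\{(\lambda,y)\ :\ \lambda\in[-\epsilon,\epsilon],\ y\in\Sigma_{\beta(\lambda)}\}.
\]
For every $c\in[-\epsilon,\epsilon]$, restriction to the fibre over $c$ is an isomorphism $H_c^*(\Sigma')\to H_c^*(\Sigma'\cap\{\lambda=c\})$.
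\end{proposition}

\begin{proof}
Let $Y\subseteq\mathcal X$ be defined by $h_1=\dots=h_s=0$, the vanishing of those elements of $A$ which vanish on $\Sigma$, and the non-vanishing of the others. It is steady by Proposition~\ref{patterns}. By Lemma~\ref{graph}, the equations $h_i=0$ say that $x_{\le s}=\beta(\lambda)$. So $Y$ is invariant under conjugation, and its closure in $M$ is proper over $D_r$.

By (T1), the constructible complex $R\lambda_!\F_Y$ on $D_r$ has no vanishing cycles at any point. Its cohomology sheaves are therefore locally constant. A constant sheaf on a half-open interval has no compactly supported cohomology. By base change,
\[
H_c^*(Y\cap\lambda^{-1}(J))=0\qquad\text{for }J=[-\epsilon,c)\text{ and }J=(c,\epsilon].
\]
By (T5) the same holds for the set of real points of $Y\cap\lambda^{-1}(J)$. The part of $\Sigma'$ over $J$ is open and closed in that set, so its compactly supported cohomology vanishes too. The two parts make up the complement in $\Sigma'$ of the closed fibre over $c$. The long exact sequence for $H_c^*$ gives the assertion.
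\end{proof}

\subsection{The main theorem and its consequences}

\begin{theorem}\label{main}
Let a projection system for $A$ be given, with any number of pivots. Let $S\subseteq\R^s$ be a regular cell, and let $X$ be a constraint variety satisfying {\rm(H)}. Then every sign component $\Sigma$ over $S$ has the following properties.
\begin{enumerate}
\item For each $i$, the dimension of $H_c^i(\Sigma_\alpha;\Z/2\Z)$ is independent of $\alpha\in S$.
\item The fibres $\Sigma_\alpha$, for $\alpha\in S$, are all non-empty and have the same dimension.
\item If this dimension is zero, then $\Sigma\to S$ is a finite covering map.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Nash curve selection lemma \cite[Proposition 8.1.13]{BCR}. If $\alpha\in S$ lies in the closure of a semi-algebraic set $S'\subseteq S$, there is an analytic semi-algebraic germ $\beta$ with $\beta(0)=\alpha$ and $\beta(\lambda)\in S'$ for small $\lambda>0$. Since $S$ is an analytic submanifold, $\beta$ maps a full neighbourhood of $0$ into $S$. Thus it is a Nash arc in $S$.

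By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, the function $\alpha\mapsto\dim H_c^i(\Sigma_\alpha)$ is semi-algebraic. By Proposition~\ref{real} it is constant near $0$ along every Nash arc. Curve selection shows that it is locally constant, and $S$ is connected. This proves (1). Each fibre is open in a real algebraic set, and some fibre is non-empty. So (2) follows from (1) and (T6).

Suppose that the fibres are finite, and let $\Sigma'$ be as in Proposition~\ref{real}. It has a non-empty finite fibre, so $H_c^0(\Sigma')\ne0$. As $\Sigma'$ is connected, it must be compact, with $\dim H_c^0(\Sigma')=1$. Each of its fibres is then a single point. Hence $\Sigma'$ is the graph of a continuous map on $[-\epsilon,\epsilon]$.

Now fix $\alpha\in S$, and surround the points of $\Sigma_\alpha$ by arbitrarily small disjoint open balls. Let $S'$ be the set of $\alpha'\in S$ for which $\Sigma_{\alpha'}$ does not consist of exactly one point in each ball. It is semi-algebraic. By curve selection and the preceding paragraph, $\alpha$ is not in its closure. So the points of the fibre vary continuously and their number is constant. This proves (3).
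\end{proof}

\begin{corollary}\label{qe}
Under the hypotheses of Theorem~\ref{main}, suppose that every real solution of $\phi$ lies in $X$. Then $\phi^*$ is truth-invariant in $S$. The dimension and the number $\nu_S\in\N\cup\{\infty\}$ of solutions $y$ of $\phi(\alpha,y)$ are independent of $\alpha\in S$. If $\nu_S$ is finite and $S$ is simply connected, the solutions are given by $\nu_S$ continuous functions on $S$.
\end{corollary}

\begin{proof}
The solution set over $S$ is a finite disjoint union of sign components, and a covering of a simply connected manifold is trivial.
\end{proof}

In particular, let $m=s$ and suppose that $X$ has no vertical component. Then the open cells of any CAD of $\R^s$ which is sign-invariant for the factors of level at most $s$ form a system of generic solutions, in the sense of \cite[Definition 2]{DEM}. This holds even for inputs which Algorithm 1 of \cite{DEM} rejects as not well-oriented. The next result covers the whole parameter space.

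\begin{corollary}\label{all}
Suppose that all pivots have level greater than $s$, and that a constraint variety $X$ contains the real solutions of $\phi$ and has no vertical component. After a suitable linear change of $x_1,\dots,x_s$, continuing the projection down to $m=0$ gives a CAD of $\R^s$ on every cell of which the conclusions of Corollary~\ref{qe} hold.
\end{corollary}

\begin{proof}
For $j=s,\dots,1$ in turn, before forming $P_j$, substitute $x_i+c_ix_j$ for $x_i$ for all $i<j$. Choose the integers $c_i$ so that every factor of level at most $j$ acquires level $j$ and a constant leading coefficient. This substitution commutes with the projection steps already performed, and it creates no vertical component. Afterwards no factor of level at most $s$ is nullified anywhere. By induction on the level, the results recalled in Section 2.1 give an order-invariant CAD of $\R^s$ whose cells satisfy (R2). All its cells are thus regular.
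\end{proof}

Finally we state the result as a lifting theorem.

\begin{corollary}\label{lift}
Under the hypotheses of Theorem~\ref{main}, let $s=n-1$, $n\in K$ and $X=T$. Then one of the following holds.
\begin{enumerate}
\item The pivot $e_n$ is nowhere nullified on $S$. It is analytic delineable on $S$, and every element of $A$ is sign-invariant in each of its sections.
\item The pivot $e_n$ is nullified throughout $S$. There are continuous functions $\theta_1<\dots<\theta_k$ on $S$, with $k\ge0$, such that every element of $A$ is sign-invariant in each section and sector which they determine in $S\times\R$.
\end{enumerate}
\end{corollary}

\begin{proof}
By (R2), $S\subseteq T_{n-1}^\circ$. So the real fibre of $X$ over $\alpha\in S$ is the real zero set of $e_n(\alpha,x_n)$. Its dimension is constant by Theorem~\ref{main}, so $e_n$ is nullified everywhere or nowhere on $S$.

The sign components with finite fibres are disjoint coverings of $S$ inside $S\times\R$. Ordering the points in the fibres of their union gives continuous functions $\theta_1<\dots<\theta_k$, whose graphs are these components.

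Suppose that $e_n$ is nullified. For $g\in A$, the real zero set of $g(\alpha,x_n)$ has constant dimension. Hence $g$ either vanishes on all of $S\times\R$ or has all its zeros there on the graphs. This proves (2).

Otherwise the graphs make up the zero set of $e_n$ over $S$. Let $\theta$ be one of the functions, let $\beta$ be a Nash arc with $\beta(0)=\alpha$, and let $\mu$ be the multiplicity of the root $\theta(\alpha)$. Apply Proposition~\ref{limits} with $\lambda_1=0$ and $a=(\alpha,\theta(\alpha))$. The tame functions $h_i[\gamma]$ vanish at $0$, hence identically. So $\gamma_{\le s}=\beta$ near $0$, and $\gamma_n(\lambda)$ is a root of $e_n(\beta(\lambda),x_n)$ of multiplicity $\mu$. By Rouch\'e's theorem it is the only root near $\theta(\alpha)$, so it equals $\theta(\beta(\lambda))$ for small real $\lambda$. By curve selection the multiplicity of $\theta$ is constant on $S$. The implicit function theorem, applied to $\partial_n^{\mu-1}e_n$, shows that $\theta$ is analytic.
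\end{proof}

\begin{remark}
To recover \cite[Theorem 5]{DEM} for a connected semi-algebraic base, take $m=n-2$, $s=n-1$, $e_{n-1}=e$, $e_n=f$ and $X=T$, and include in $A$ the irreducible factors of the input. By Section 2.1, $e$ is analytic delineable on the base, so each of its sections $\sigma$ is a regular cell. A vertical component projects into the closed set where $e$ or $f$ is nullified. If $f$ is nowhere nullified on $\sigma$, this set misses $\sigma$. Then (H) holds, and by Remark~\ref{tc} no trailing coefficient is needed. Corollary~\ref{lift}(1) gives the conclusion, with no assumption that $\sigma$ avoids singular points or that the polynomials are coprime, well-placed or well-positioned.
\end{remark}

\begin{remark}
For $n-s>1$ we do not claim that the factors define a truth-invariant CAD of $S\times\R^{n-s}$. Corollary~\ref{qe} reduces the problem on $S$ to a single parameter-free problem $\phi(\alpha,y)$ at a sample point $\alpha$. That problem may be solved by any complete method, and $S$ needs no refinement.
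\end{remark}

\section{Discussion of examples}

In each example below one hypothesis of Corollary~\ref{qe} is dropped, and truth-invariance fails.

\subsection{Vertical components}

\begin{example}
Add the equation $x+y=0$ to the formula of Example~\ref{ex1}, and use it as a second pivot. The second projection step gives the factors $x$, $w+1$ and $w-3$. With $m=s=2$, the cell
\[
S=\{-1<w<3,\ x=0\}
\]
is regular. On $S$, however, $(\exists y)(\exists z)\phi$ is equivalent to $w<1$. Here $X=T$ has the vertical component $x=y=0$, so (H) fails. The cell has codimension one and the surface $x+y=0$ is smooth. Thus the nullification hypothesis of \cite[Theorem 5]{DEM} cannot simply be deleted.
\end{example}

\subsection{Cells which are not regular}

\begin{example}
Take Example~\ref{ex1} with the order $x\prec y\prec w\prec z$, and with $m=0$ and $s=3$. There is one pivot, so (H) holds for $X=T$. The factors of level at most $3$ are
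\[
x-wy,\quad x+(w-2)y,\quad y,\quad x-y,\quad x-2y,\quad x .
\]
Each has order one at every point of $S=\{x=y=0,\ 0<w<2\}$, and $S$ is a cell of Lazard's CAD. Yet $(\exists z)\phi$ changes its truth value at $w=1$. The cell is not regular, because the first two factors are nullified on it. So regularity can be replaced neither by order-invariance nor by invariance of Lazard's valuation.
\end{example}

\subsection{Trailing coefficients}

\begin{example}
Take $w\prec x\prec y\prec z$, $m=s=1$ and
\[
\phi\equiv[\,yz-x^2+w=0\ \wedge\ y=0\,],
\]
with the first polynomial as the only pivot and $X=T$. Without trailing coefficients the only other factor is $y$, so $S=\R$ is regular. But $\phi^*$ is equivalent to $w\ge0$. The trailing coefficient $w-x^2$ supplies the missing factor $w$ through its discriminant.
\end{example}

\section{Conclusion and further work}

Over regular cells, and under (H), the fully reduced projection with trailing coefficients is valid for existential QE with any number of pivots, whatever nullification occurs at the quantified levels. The projection controls a dense part of the complex constraint variety uniformly. The complete intersection property carries that control to the curtains, and Smith's theorem carries it to the real points.

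Two questions remain open here. We do not know whether the theorem holds when $X$ needs more defining equations than there are pivots. We also have no rule, when several variables are quantified, for choosing sample points on curtains from the existing factors alone. Such a rule would remove the separate computation at the sample point of each parameter cell.

\end{document}
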